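# A Short Proof of Convergence for Constrained Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Posterior Sampling (CPS) steers a diffusion sampler toward a constraint set by correcting each denoised estimate with a penalty step. Narasimhan et al. gave a convergence theorem for CPS with a Gaussian prior and linear constraints. Their proof tracks four sequences of matrices through ten lemmas. We replace these estimates by one scalar inequality, $u_{t-1}^2\le u_t^2+d^2$, where $u_t$ is a coordinate of the centered latent and $d$ is the same coordinate of the centered solution. The proof takes half a page and gives a stronger conclusion. The original bound approaches a positive residual at rate $\mathcal O(1/T)$ in the number of steps $T$, and we shrink that residual by a factor of at least $2\sqrt T$. Separately, we show that the resulting order $T^{-1/2}$ is optimal over arbitrary noise schedules, and that the entire error is $\mathcal O(1/T)$ when the per-step noise variances are nondecreasing.

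## 1 Introduction

Synthetic data often has to obey exact rules. A generated price series, for instance, may need a prescribed average and prescribed values on given days. CPS [1] imposes such rules on a pretrained diffusion model at sampling time. Each step pulls the predicted clean sample toward the feasible set, and the pull strengthens as the noise decreases.

The main theorem of [1], their Theorem 4.4, supports this design when the prior is Gaussian and the constraints are linear with a unique solution. We seek a proof of it with the following features:

- **Same scope:** It should cover every constraint matrix, noise schedule, and penalty constant allowed in [1].
- **No imported estimates:** It should start from the definition of the sampler.
- **One visible mechanism:** It should show why the errors of the early steps cannot overwhelm the last correction.

We obtain such a proof by measuring the *squared* distance of each latent from the *mean of the noised prior*. The proof in [1] measures its distance from the solution. **This paper contributes the following:**

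1. We prove the convergence theorem of [1], with a smaller residual, from one telescoping inequality (Theorem 4.2). The complete proof is Appendix A.1.
2. We show that the bound has the optimal order in $T$, and that it improves for monotone noise variances (Theorem 4.3). The first contribution does not depend on this one.

## 2 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf I_n$ for the $n\times n$ identity. Constraints have the form $Az=y$, and $\lambda_{\min}$ is the smallest eigenvalue of $A^TA$. A *noise schedule* is any sequence $1=\bar\alpha_0>\bar\alpha_1>\dots>\bar\alpha_T=0$, and it may depend on $T$. We set

$$a_t=\sqrt{\bar\alpha_t},\qquad b_t=\sqrt{1-\bar\alpha_t},\qquad\text{so that}\qquad a_t^2+b_t^2=1.$$

The per-step noise variances are $\beta_t=1-\bar\alpha_t/\bar\alpha_{t-1}$.

### 2.1 Diffusion Models

The **forward process** [2] turns a data sample $X$ into $Z_t=a_tX+b_t\epsilon$, where $\epsilon\sim\mathcal N(0,\mathbf I_n)$ is independent of $X$. Given a latent $z_t$, the optimal denoiser returns

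$$\hat x_t=\mathbb E[X\mid Z_t=z_t],\qquad \hat\epsilon_t=\mathbb E[\epsilon\mid Z_t=z_t].\tag{1}$$

For $t<T$, these satisfy the usual relation $\hat x_t=(z_t-b_t\hat\epsilon_t)/a_t$. At $t=T$ that quotient is undefined, and (1) gives $\hat x_T=\mathbb E[X]$. The analysis in [1] uses the same value.

The deterministic DDIM **reverse process** [3] sets $z_{t-1}=a_{t-1}\hat x_t+b_{t-1}\hat\epsilon_t$.

### 2.2 Related Work

#### 2.2.1 Penalty Steps on the Denoised Estimate

A quadratic penalty step on $\hat x_t$ appears in DiffPIR [4]. For CPS, the only convergence proof we know is the original one [1, Appendix C.2]. It expands $z_t-x^*$, where $x^*$ is the solution, using four matrix sequences. Two lemmas compute the denoiser and the penalty step. Eight more serve to bound matrix norms, using Weyl's inequality and a Neumann series.

We redo the two computations, and we keep the idea from [1] that the last penalty step absorbs the accumulated error. One inequality replaces the other eight lemmas and the expansion that they support.

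Christopher et al. [5] also use the contraction of the last penalty step, for a related stochastic sampler. Their Theorem 6.2 assumes a bound on the input to that step. Proving such a bound is the main task here.

#### 2.2.2 Coordinatewise Analysis of Diffusion Samplers

Treating the singular directions of $A$ separately is standard, as in DDRM [6] and the posterior sampler of Jiao et al. [7]. Benita et al. [8] diagonalize DDIM under a Gaussian prior. Salimans and Ho [9] exploit the fact that $(a_t,b_t)$ lies on the unit circle. Bounding the growth of a squared norm step by step is a classical device, familiar from the perceptron convergence proof [10]. We combine these ideas, but our proofs invoke no result from these papers.

> **Problem Setup.** Let the prior be $\mathcal N(\mu,\mathbf I_n)$ and let $x^*$ be the unique solution of $Az=y$. Run deterministic CPS with any noise schedule and with penalties
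> $$\gamma(t)=\frac{2k(T-t+1)}{\lambda_{\min}}.\tag{2}$$
> We must prove the two assertions of [1, Theorem 4.4] about the output $x^{\rm gen}$.
>
> **(i)** For every $k>1$,
> $$\|x^{\rm gen}-x^*\|\le\frac{\sqrt{\bar\alpha_1}}{k}\big(\|x^*\|+\|\mu\|\big)+\mathcal O(1/T).$$
> **(ii)** For every $\delta>0$, some $k>\max\big(1,\sqrt{\bar\alpha_1}(\|x^*\|+\|\mu\|)/\delta\big)$ gives $\|x^{\rm gen}-x^*\|\le\delta$ as $T\to\infty$.

Assertion (i) is what [1] means by convergence at rate $\mathcal O(1/T)$. Their Appendix C.2 defines the rate as the speed at which the error bound approaches a residual determined by $k$, and arrives at the residual shown above. Theorem 4.3 addresses the stricter reading in which no residual is allowed.

## 3 Method: Tracking the Centered Latent

**Algorithm 1** is the sampler analyzed in [1, Theorem 4.4]. It uses the optimal denoiser and the penalty $\|Az-y\|^2$, and injects no fresh noise.

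> **Algorithm 1: Deterministic CPS [1]**
>
> 1. Draw $z_T\sim\mathcal N(0,\mathbf I_n)$.
> 2. **for** $t=T,\dots,1$ **do**
> 3. $\quad$ Compute $\hat x_t$ and $\hat\epsilon_t$ from (1).
> 4. $\quad p_t=\arg\min_z\ \tfrac12\big(\|z-\hat x_t\|^2+\gamma(t)\|Az-y\|^2\big)$
> 5. $\quad z_{t-1}=a_{t-1}p_t+b_{t-1}\hat\epsilon_t$
> 6. **return** $x^{\rm gen}=z_0$

We center the latent and the solution by setting

$$u_t=z_t-a_t\mu,\qquad d=x^*-\mu.$$

Each line of the loop then has a simple effect on squared length.

- **Line 3 preserves it.** The denoiser splits $u_t$ into a signal part $a_tu_t$ and a noise part $b_tu_t$, whose squared lengths sum to $\|u_t\|^2$.
- **Line 4 adds at most $\|d\|^2$.** Along each eigenvector of $A^TA$, the signal part moves to a point between its old value and the corresponding coordinate of $d$.
- **Line 5 cannot increase it.** The two parts are recombined with weights that form a unit vector.

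So the centered latent enters the last step with length $\mathcal O(\sqrt T)$. That step divides the error of the denoised estimate by at least $1+2kT$.

## 4 Theoretical Justification

We work under the hypothesis of [1, Assumption 4.3].

**Assumption 4.1.** The prior is $\mathcal N(\mu,\mathbf I_n)$, the matrix $A\in\mathbb R^{m\times n}$ has rank $n$, and $y=Ax^*$ for some $x^*\in\mathbb R^n$.

The rank condition makes $x^*$ unique and gives $\lambda_{\min}>0$. All bounds below hold for each value of $z_T$, which is held fixed in limits. Since $\mathbb E\|z_T\|\le\sqrt n$, the same rates hold for the expected error.

**Theorem 4.2.** *Under Assumption 4.1, for every noise schedule and all penalties $\gamma(t)\ge0$, Algorithm 1 satisfies*

$$\|x^{\rm gen}-x^*\|\le\frac{\sqrt{\bar\alpha_1}\,\sqrt{\|z_T\|^2+(T-1)\|d\|^2}+\|d\|}{1+\gamma(1)\lambda_{\min}}.\tag{3}$$

*For the penalties (2) with any $k>0$, it follows that*

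$$\|x^{\rm gen}-x^*\|\le\frac{\sqrt{\bar\alpha_1}\,\|d\|}{2k\sqrt T}+\frac{\|z_T\|+\|d\|}{2kT}.\tag{4}$$

*In particular, assertions (i) and (ii) hold.*

**Implications.** The error tends to zero for every fixed $k>0$, so $k$ does not have to be matched to the tolerance $\delta$. Also, only the last penalty appears in (3). The earlier ones may be arbitrary nonnegative numbers, and convergence holds whenever $\gamma(1)/\sqrt T\to\infty$. The proof is in Appendix A.1.

One may ask whether the first term in (4) can also be made $\mathcal O(1/T)$. The answer depends on the noise schedule.

**Theorem 4.3.** *Under Assumption 4.1, run Algorithm 1 with the penalties (2) and $k>1$.*

*(a) If $\beta_1\le\dots\le\beta_T$, then*

$$\|x^{\rm gen}-x^*\|\le\frac{\|z_T\|+2\|d\|}{1+2kT}.$$

*(b) Let $m=n=1$, $A=y=1$, and $\mu=0$. For $T\ge3$, use the schedule with $\bar\alpha_1=\frac12$ and $\bar\alpha_t=\frac1{2(T+t)}$ for $2\le t\le T-1$. Then, for every $z_T$,*

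$$\liminf_{T\to\infty}\sqrt T\,|x^{\rm gen}-x^*|\ge\frac1{24k}.$$

**Implications.** Part (a) gives the rate $\mathcal O(1/T)$ with no residual. It covers linearly increasing variances [2], with $\beta_T=1$ so that $\bar\alpha_T=0$. Part (b) shows that the order of (4) is optimal under the hypotheses of [1]. In particular, assertion (i) becomes false in that generality if its residual is deleted. The proof is in Appendix A.2.

**Limitations.** Like the theorem in [1], these results assume an exact denoiser, an identity-covariance Gaussian prior, and a single feasible point. They do not address learned denoisers or the diversity of samples from a larger constraint set.

## 5 Conclusion

In the linear Gaussian model, each step of CPS adds at most $\|x^*-\mu\|^2$ to the squared length of the centered latent. Together with the contraction in the last step, this proves the convergence theorem of [1] and gives the optimal worst-case order of the error.

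**Future work.** The prior enters the proof only through the split of $u_t$ into $a_tu_t$ and $b_tu_t$. It would be useful to identify non-Gaussian priors whose denoisers preserve squared length up to a controlled error.

## Appendix

## A Proofs

### A.1 Proof of Theorem 4.2

**One coordinate at a time.** By Lemma A.1 below, $\hat x_t=\mu+a_tu_t$ and $\hat\epsilon_t=b_tu_t$. Work in an orthonormal eigenbasis of $A^TA$. There the penalty $\|Az-y\|^2=(z-x^*)^TA^TA(z-x^*)$ is diagonal, so Algorithm 1 acts on each coordinate separately. Fix a coordinate, with eigenvalue $\lambda\ge\lambda_{\min}$. Outside of norms, each vector symbol now stands for this coordinate.

Line 4 minimizes $(z-\hat x_t)^2+\gamma(t)\lambda(z-x^*)^2$. Its minimizer is the weighted average

$$p_t=\rho_t\hat x_t+(1-\rho_t)x^*,\qquad \rho_t=\frac1{1+\gamma(t)\lambda}\in(0,1].$$

With $v_t=p_t-\mu$, lines 4 and 5 therefore read

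$$v_t=\rho_t\,a_tu_t+(1-\rho_t)\,d,\qquad u_{t-1}=a_{t-1}v_t+b_{t-1}\,b_tu_t.\tag{5}$$

**The key inequality.** Since $v_t$ lies between $a_tu_t$ and $d$, we have $v_t^2\le a_t^2u_t^2+d^2$. Cauchy–Schwarz with the unit vector $(a_{t-1},b_{t-1})$ now gives

$$\boxed{\,u_{t-1}^2\le v_t^2+b_t^2u_t^2\le u_t^2+d^2.\,}$$

Sum over $t=2,\dots,T$ and over the coordinates. Since $u_T=z_T$, we get

$$\|u_1\|^2\le\|z_T\|^2+(T-1)\|d\|^2.\tag{6}$$

**The last step.** Since $a_0=1$ and $b_0=0$, the output is $p_1$. In each coordinate,

$$x^{\rm gen}-x^*=v_1-d=\rho_1(a_1u_1-d).\tag{7}$$

Hence $\|x^{\rm gen}-x^*\|\le(a_1\|u_1\|+\|d\|)/(1+\gamma(1)\lambda_{\min})$, and (6) gives (3).

For the penalties (2), the denominator exceeds $2kT$, while $\|u_1\|\le\|z_T\|+\sqrt T\|d\|$ and $a_1\le1$. This gives (4). Assertion (i) follows because $\|d\|\le\|x^*\|+\|\mu\|$. Assertion (ii) follows because the right side of (4) tends to zero for every $k>0$. ∎

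**Lemma A.1.** *If $X\sim\mathcal N(\mu,\mathbf I_n)$, then $\hat x_t=\mu+a_tu_t$ and $\hat\epsilon_t=b_tu_t$.*

*Proof.* Set $U=Z_t-a_t\mu=a_t(X-\mu)+b_t\epsilon$ and $W=b_t(X-\mu)-a_t\epsilon$. The pair $(U,W)$ is an orthogonal image of the standard Gaussian pair $(X-\mu,\epsilon)$, so $\mathbb E[W\mid U]=0$. Now condition the identities $X-\mu=a_tU+b_tW$ and $\epsilon=b_tU-a_tW$ on $U=u_t$. ∎

### A.2 Proof of Theorem 4.3

We continue to work in one coordinate. Eliminating $v_t$ from (5) gives

$$u_{t-1}=\kappa_tu_t+(1-\rho_t)a_{t-1}d,\qquad \kappa_t=\rho_ta_{t-1}a_t+b_{t-1}b_t.$$

For the penalties (2) with $k>1$, we have $\rho_t\le\frac13$. Cauchy–Schwarz gives $a_{t-1}a_t+b_{t-1}b_t\le1$, so

$$b_{t-1}b_t\le\kappa_t\le1-\tfrac23a_{t-1}a_t.$$

Thus $u_t=g_tz_T+h_td$, where $g_t=\kappa_{t+1}\cdots\kappa_T\in[0,1]$, and where $h_T=0$ and $h_{t-1}=\kappa_th_t+(1-\rho_t)a_{t-1}$. The numbers $h_t$ are nonnegative and satisfy

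$$b_{t-1}b_th_t+\tfrac23a_{t-1}\ \le\ h_{t-1}\ \le\ \big(1-\tfrac23a_{t-1}a_t\big)h_t+a_{t-1}.\tag{8}$$

By (7),

$$x^{\rm gen}-x^*=\rho_1\big(a_1g_1z_T+(a_1h_1-1)d\big).\tag{9}$$

Both parts reduce to estimating $a_1h_1$.

**Part (a).** Fix $1\le t\le T$ and let $r=a_t/a_{t-1}<1$. The upper bound in (8) gives $h_t\le\sum_{s=t}^{T}a_s$. The ratios $a_s/a_{s-1}=\sqrt{1-\beta_s}$ are nonincreasing, so this sum is at most $a_t/(1-r)$. Therefore

$$(a_{t-1}-a_t)h_t=a_{t-1}(1-r)h_t\le a_{t-1}a_t\le a_{t-1}^2.$$

Multiply the upper bound in (8) by $a_{t-1}$ and insert this estimate to obtain

$$a_{t-1}h_{t-1}\le\big(1-\tfrac23a_{t-1}^2\big)\,a_th_t+2a_{t-1}^2.$$

If $a_th_t\le3$, the right side is at most $3$. Downward induction from $a_Th_T=0$ gives $0\le a_1h_1\le3$, and so $|a_1h_1-1|\le2$. By (9), each coordinate of the error is at most $(|z_T|+2|d|)/(1+2kT)$ in absolute value. The triangle inequality in $\mathbb R^n$ proves (a).

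**Part (b).** Here $d=1$ and $\rho_1=1/(1+2kT)$. Let $q=1-\frac1{2T}$. The schedule satisfies $b_t^2\ge q$ for $2\le t\le T$ and $a_t\ge\frac1{2\sqrt T}$ for $2\le t\le T-1$. The lower bound in (8) then gives

$$h_{t-1}\ge qh_t+\frac1{3\sqrt T}\quad(3\le t\le T),\qquad\text{and so}\qquad h_2\ge\frac{(T-2)\,q^{T-3}}{3\sqrt T}.$$

We also have $a_1b_1=\frac12$ and $b_2\ge q$, and Bernoulli's inequality gives $q^{T-2}\ge\frac12$. Applying (8) at $t=2$ yields

$$a_1h_1\ge a_1b_1b_2h_2\ge\frac{T-2}{12\sqrt T}.$$

By (9),

$$x^{\rm gen}-x^*\ge\frac1{1+2kT}\left(\frac{T-2}{12\sqrt T}-1-|z_T|\right).$$

Multiplying by $\sqrt T$ and letting $T\to\infty$ proves (b). ∎
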